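# Sharp Difference-in-Differences Bounds when Outcomes Go Missing at Random at an Unknown Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Difference-in-Differences (DiD) study, a baseline record may be lost before or after the follow-up outcome is realized. The two cases call for different missing at random (MAR) assumptions, and each identifies the average treatment effect on the treated (ATT). The data, however, do not say when a record went missing. We determine what can be learned if every loss is ignorable when it occurs but its time is unobserved, for any number $T$ of follow-up periods. The ATT can lie outside the range of the two MAR estimands. Its identified set is nevertheless a bounded interval, with no sensitivity parameter and no bound on the outcomes. We compute this interval exactly by an optimal stopping recursion, and bound it uniformly in $T$ by Kaplan–Meier means. Its worst-case width, in standard deviations of the imputed baseline, has a phase transition. It stays bounded in $T$ if the smallest response probability exceeds one half, grows like $T^{1/4}$ at one half, and grows exponentially below. Finally, we derive the semiparametric efficiency bounds of the endpoints and give estimators that attain them.

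## 1 Introduction

Difference-in-Differences compares the change in outcomes among treated units with the change among controls. For complete panels, identification and efficient estimation of the ATT are well understood (Sant'Anna and Zhao, 2020). When follow-up outcomes are incomplete, one can bound effects in latent subgroups (Rathnayake et al., 2024; Shin, 2024) or use a shadow variable (Li and Mu, 2026). Testa, Kennedy and Reimherr (2025), henceforth TKR, study missing *baseline* outcomes. They identify and efficiently estimate the ATT under either of two assumptions. The first makes missingness independent of the baseline given covariates and treatment. The second conditions on the follow-up outcome as well.

Neither assumption implies the other, and what separates them is the time of the loss. TKR illustrate the first with charts that a hospital never digitized, and the second with charts that clinicians do not retrieve once a patient has recovered. Both things can happen in one study, and the analyst sees the same empty cell in either case. What do the data reveal about the ATT if each record is lost at random, but we do not know when?

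It is known that conditioning on an auxiliary variable can destroy MAR (Thoemmes and Rose, 2014; Mathur et al., 2026), and that one data set can contain several types of missingness (Harel and Schafer, 2009). The closest model is that of Rubinstein et al. (2024), who consider an unobserved mixture of ignorable and nonignorable missingness. Their bounds, like those of Manski (1989), need a known range for the outcome, or else a sensitivity parameter. Aronow and Lee (2013) and Yadlowsky et al. (2022) allow unbounded outcomes, but ask the analyst to choose a bound on the strength of selection. To our knowledge, an unobserved sequence of *ignorable* mechanisms has not been studied.

We show that this model needs neither input. Theorem 2.6 gives the sharp identified interval for every $T$. Its extreme cases have a simple form: each missing record was lost at the moment when an identified index reached its peak. Theorems 2.9 and 2.11 determine how wide the interval can become. Proposition 2.13 and Theorem 3.5 give efficient inference for its endpoints. All proofs are in the Appendix.

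### 1.1 Problem setup

We observe $n$ i.i.d. copies of $\mathcal D=(X,A,R,RY_0,Y_1,\dots,Y_T)$. Here $X\in\mathbb R^p$ contains pre-treatment covariates, $A\in\{0,1\}$ is the treatment, and $Y_1,\dots,Y_T$ are post-treatment outcomes. The baseline $Y_0$ is observed when $R=1$. The setting of TKR is $T=1$. We assume $\mathbb E[RY_0^2+Y_T^2]<\infty$, and the target is

$$\theta^\star=\mathbb E\big[Y_T^{(1)}-Y_T^{(0)}\mid A=1\big].$$

Each unit has a *loss time* $L\in\{0,\dots,T,\infty\}$, with $R=1\{L=\infty\}$. For a unit with $R=0$, the value of $L$ is not observed.

Let $\mathcal F_t=\sigma(X,A,Y_1,\dots,Y_t)$. We write $\mathbb E_t$ and $\mathbb P_t$ for expectation and probability given $\mathcal F_t$, computed from regular conditional distributions. Put

$$\pi(X)=\mathbb P[A=1\mid X],\qquad \nu(X)=\mathbb E[Y_T\mid X,A=0],$$

$$\gamma=\mathbb E_T[R],\qquad \mu=\mathbb E[Y_0\mid\mathcal F_T,R=1].$$

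We call $\gamma$ the *response probability* and $\mu$ the *imputed baseline*.

## 2 Identification and efficiency bounds

We keep the causal assumptions of TKR, with positivity in its strong form.

**Assumption 2.1 (Causal model).**

- **a. Conditional parallel trends.** $Y_T^{(0)}-Y_0\perp\!\!\!\perp A\mid X$.
- **b. Consistency.** $Y_T=Y_T^{(A)}$.
- **c. Positivity.** $\xi\le\pi(X)\le1-\xi$ for some $\xi>0$.

**Assumption 2.2 (Missing at random at an unknown time).**

- **a. Ignorability at the time of loss.** For $t=0,\dots,T$, we have $Y_0\perp\!\!\!\perp 1\{L=t\}\mid\mathcal F_t,\ L\ge t$.
- **b. Overlap.** $\gamma\ge g$ for some $g\in(0,1)$.

**Example 2.3 (Two reasons for a missing chart).** Let $T=1$. An undigitized chart has $L=0$, and a digitized chart that nobody retrieves has $L=1$. If only the first kind of loss occurs, Assumption 2.2a is the outcome independent condition of TKR (their Assumption 2.3a). If only the second kind occurs, it is their outcome dependent condition (their Assumption 2.4a). We allow both kinds, in unknown proportions.

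**Remark 2.4.** As in TKR's first condition, a loss may be associated with *later* outcomes. For instance, a hospital with poor records may also give poor care. Outcomes can thus be consequences of early losses and causes of late ones. The late losses require us to condition on them, and the early losses forbid it.

For a function $m=m(X,A)$, define

$$\vartheta(m)=\mathbb E\big[Y_T-m(X,1)-\nu(X)+m(X,0)\mid A=1\big].$$

Assumption 2.1 gives $\theta^\star=\vartheta(\mathbb E_0[Y_0])$. The two estimands of TKR are

$$\theta_{\rm ind}=\vartheta\big(\mathbb E_0[\gamma\mu]/\mathbb E_0[\gamma]\big),\qquad \theta_{\rm dep}=\vartheta\big(\mathbb E_0[\mu]\big).$$

When the loss time is unknown, a nonlinear recursion takes the place of their nested regression $\mathbb E_0[\mu]$.

**Definition 2.5 (Loss index).** For $c\in\mathbb R$, let $K_T(c)=\gamma(\mu-c)$. Going backwards from $t=T$, let $U_t$ be the zero of $K_t$, and set

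$$H_t(c)=\max\{U_t-c,\ K_t(c)\},\qquad K_{t-1}(c)=\mathbb E_{t-1}[H_t(c)].$$

We call $U_0,\dots,U_T$ the *index* of $Y_0$. The *lower index* $\underline U_t$ is minus the index of $-Y_0$.

The difference quotients of each $K_t$ lie in $[-1,-g]$, because maxima and expectations preserve this property. So the zero exists and is unique. Since $|U_t|\le|K_t(0)|/g$, the index is square integrable. It depends only on the law of $\mathcal D$, and not on the choice of $g$. Like the index of Gittins (1979), it is the break-even level of an optimal stopping problem (Lemma A.2).

Call a joint law of $L$, $Y_0$, the potential outcomes and $\mathcal D$ *compatible* if it satisfies Assumptions 2.1 and 2.2 and reproduces the observed law.

**Theorem 2.6 (Sharp bounds on the ATT).** *Let the observed law satisfy positivity and overlap.*

**a.** *Every compatible law has $\underline U_0\le\mathbb E_0[Y_0]\le U_0$.*

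**b.** *The upper bound is attained by a compatible law in which every unit with $R=0$ has*

$$L=\min\Big\{t:\ U_t=\max_{0\le s\le T}U_s\Big\}.\tag{1}$$

**c.** *The set of values of $\theta^\star$ over all compatible laws is the bounded interval $[\underline\theta,\overline\theta]$, where*

$$\underline\theta=\vartheta\big(AU_0+(1-A)\underline U_0\big),\qquad \overline\theta=\vartheta\big(A\underline U_0+(1-A)U_0\big).$$

**Corollary 2.7 (Two periods).** *If $T=1$, then $U_0$ and $\underline U_0$ solve*

$$\mathbb E_0\big[(\mu-U_0)_+-\gamma(U_0-\mu)_+\big]=0,\qquad \mathbb E_0\big[\gamma(\mu-\underline U_0)_+-(\underline U_0-\mu)_+\big]=0.\tag{2}$$

*If also $\gamma<1$ almost surely and $\mu$ is not a function of $(X,A)$ alone, then $\theta_{\rm ind}$ and $\theta_{\rm dep}$ both lie strictly inside $[\underline\theta,\overline\theta]$.*

**Remark 2.8.** Reporting both MAR estimates therefore need not bracket the ATT. Equations (2) define weighted expectiles (Newey and Powell, 1987). Yadlowsky et al. (2022) obtain an equation of this form in which the asymmetry is a sensitivity parameter. Here the asymmetry is the identified function $\gamma$.

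### 2.1 Width of the identified interval

Each additional period is another opportunity to lose a record, so the ambiguity could compound with $T$. The next result gives its limit.

**Theorem 2.9 (Kaplan–Meier bound).** *Fix a value of $(X,A)$, and let $F$ be the conditional distribution function of $\mu$. Suppose that $\gamma\ge G(\mu)$ for a nonincreasing $G:\mathbb R\to[g,1]$. Put*

$$\beta(r)=G\big(F^{-1}(1-r)\big),\qquad \Lambda(r)=\exp\Big(-\int_r^1\frac{\beta(u)}{u}\,du\Big).$$

*Then, for every $T$,*

$$U_0\le\int_0^1F^{-1}(1-r)\,d\Lambda(r).\tag{3}$$

*Conversely, take any $F$ with finite variance and any such $G$. There are observed laws, one for each $T$, with $\mu\sim F$ and $\gamma=G(\mu)$, along which $U_0$ converges to the right side of (3), finite or not.*

**Remark 2.10.** The right side of (3) is the mean of the law with survival function $\Lambda(1-F)$. If $F$ is continuous and $\gamma=G(\mu)$, this is the population Kaplan–Meier curve of $\mu$, with the missing units treated as right-censored.

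The choice $G\equiv g$ is always allowed. It gives $(1-F)^g$, the proportional hazards transform of Wang (1995). By Hölder's inequality, the bound is then finite if $\mu$ has a moment of order greater than $1/g$. This power law is the one in the sharp theory of $A_1$ weights (Bojarski et al., 1992; see Rey, 2014, for the dyadic case). Our proof borrows the reverse weak-type argument of that literature, which goes back to Gehring (1973).

For finite $T$, the worst case can be computed exactly in terms of the conditional variance $s^2(X,A)=\mathbb V[\mu\mid X,A]$.

**Theorem 2.11 (Exact worst-case width).** *Let $C_T=\sqrt{a_T-1}$, where*

$$a_0=1,\qquad a_{j+1}=\frac{(a_j-g^2)^2}{4g(1-g)(a_j-g)}.\tag{4}$$

*Then*

$$\max\{\overline\theta-\theta_{\rm dep},\ \theta_{\rm dep}-\underline\theta\}\le C_T\,\mathbb E[s(X,0)+s(X,1)\mid A=1].$$

*For every $T$ and $g$, equality holds for some observed law with $\gamma\equiv g$ and $s>0$. Moreover $C_1=(1-g)/(2\sqrt g)$, and as $T\to\infty$,*

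$$\begin{cases}C_T\uparrow (1-g)/\sqrt{2g-1}, & g>1/2,\\ C_T\sim (T/8)^{1/4}, & g=1/2,\\ C_T\asymp\{4g(1-g)\}^{-T/2}, & g<1/2.\end{cases}$$

### 2.2 Efficiency bounds for the endpoints

We treat $\overline\theta$. Changing the sign of all outcomes gives the results for $\underline\theta$.

In this subsection, in Section 3, and in their proofs, $U_t$ denotes the index of the signed baseline $B=(1-2A)Y_0$. With $h(X)=\nu(X)-U_0(X,0)$, Theorem 2.6 reads

$$\overline\theta=\mathbb E[Y_T+U_0(X,1)-h(X)\mid A=1].$$

Let $I_t=1\{U_t>U_s\text{ for all }s<t\}$ indicate a new maximum of the index, so that $I_0=1$. Let $\tau_t=\min\{s>t:U_s>U_t\}$, with $\min\emptyset=\infty$. Define

$$D_t=1\{\tau_t\le T\}+1\{\tau_t=\infty\}R,\qquad \lambda_t=\mathbb E_t[D_t]\ge g,$$

$$\rho_t=1\{\tau_t\le T\}(U_{\tau_t}-U_t)+1\{\tau_t=\infty\}R(B-U_t).$$

When $I_t=1$, the variable $D_t$ indicates that the record survives time $t$ under rule (1). Lemma A.2 shows that

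$$\mathbb E_t[\rho_t]=0.\tag{5}$$

Finally, put

$$W_t=\prod_{s\le t}\lambda_s^{-I_s},\qquad \Gamma=U_0+\sum_{t=0}^TI_tW_t\rho_t,$$

$$\psi=A\{Y_T+\Gamma-h(X)\}-\frac{(1-A)\pi(X)}{1-\pi(X)}\{Y_T-\Gamma-h(X)\}.$$

By (5), $\mathbb E_0[\Gamma]=U_0$, and hence $\mathbb E[\psi]=\mathbb E[A]\,\overline\theta$.

**Assumption 2.12 (Regularity).** In addition to positivity and overlap:

- **a. Boundedness.** $RY_0$ and $Y_T$ are bounded.
- **b. No ties.** $\Delta=\min_{s\ne t}|U_s-U_t|$ is positive almost surely.

**Proposition 2.13 (Semiparametric efficiency bound).** *Under Assumption 2.12, $\overline\theta$ is pathwise differentiable in the nonparametric model. Its efficient influence function is*

$$\varphi(\mathcal D)=(\psi-A\overline\theta)/\mathbb E[A],$$

*and the efficiency bound is $\mathbb E[\varphi^2(\mathcal D)]$.*

**Remark 2.14.** The variable $\Gamma$ is the augmented inverse probability weighted outcome of Robins et al. (1995), evaluated at the loss time (1). For $T=1$, we have $U_1=(1-2A)\mu$ and

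$$\Gamma=U_0+\frac{1\{U_1\le U_0\}}{\lambda_0}R(B-U_0)+\frac{1\{U_1>U_0\}}{\lambda_0}\Big\{U_1+\frac R\gamma(B-U_1)-U_0\Big\}.$$

This splices the two corrections of TKR. The outcome independent one is used below the threshold $U_0$, and the outcome dependent one above it.

## 3 Estimation and inference

We use cross-fitting (Chernozhukov et al., 2018) with a fixed number $J$ of equal folds. Outside fold $j$, we fit $\hat\pi$, $\hat h$, and functions $\hat U_t,\hat\lambda_t$ of the history at time $t$. The quantities $\hat I_t,\hat\tau_t,\hat D_t,\hat\rho_t,\hat W_t,\hat\Gamma$ and $\hat\psi^{[-j]}$ follow by substitution. The estimator of $\overline\theta$ is

$$\hat\theta=\sum_{j=1}^J\ \sum_{i\in\text{fold }j}\hat\psi^{[-j]}(\mathcal D_i)\Big/\sum_{i=1}^nA_i.$$

Below, expectations treat the fitted functions as fixed, and $\|\cdot\|$ is the $\mathbb L_2$ norm. Write $e_t=\hat U_t-U_t$ and $\bar e=\max_t|e_t|$. We require, for a fixed $\epsilon>0$, that

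$$\epsilon\le\hat\lambda_t\le1,\qquad 0\le\hat\pi\le1-\epsilon,\qquad |\hat U_t|,|\hat h|\le1/\epsilon.$$

**Proposition 3.1 (Remainder).** *We have $|\mathbb E[\hat\psi]-\mathbb E[\psi]|\le C\kappa$, where $C$ depends only on $T$ and $\epsilon$, and*

$$\kappa=\|\hat\pi-\pi\|\,\|\hat h-h\|+\sum_{t=0}^T\|e_t\|\,\big\|\hat\lambda_t-\mathbb E_t[\hat D_t]\big\|+\mathbb E\big[\bar e\,1\{\Delta\le2\bar e\}\big].$$

**Remark 3.2.** The last term is the cost of misordering the index. It can be controlled by a margin condition, as for optimal treatment rules (Luedtke and van der Laan, 2016). If $\mathbb P[\Delta\le u]=O(u)$, it is $O(\|\bar e\|_\infty^2)$. Errors of order $o_{\mathbb P}(n^{-1/4})$, in supremum norm for the index and in $\mathbb L_2$ for the rest, then give $\kappa=o_{\mathbb P}(n^{-1/2})$.

### 3.1 Estimating the index

The functions $K_t$ need not be estimated. Given $U_{t+1},\dots,U_T$, equation (5) is a scalar conditional moment restriction on $U_t$. At $t=T$ it is a complete-case regression. One can therefore fit the index backwards in time, and then obtain $\hat\lambda_t$ by regressing $\hat D_t$ on the history. This scheme is stable even in the presence of ties.

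**Proposition 3.3 (Stability).** *For every $t$,*

$$g|e_t|\le\big|\mathbb E_t[\hat\rho_t]\big|+2\sum_{s>t}\mathbb E_t|e_s|.$$

Thus, in any $\mathbb L_q$ norm with $1\le q\le\infty$, the error of the index is at most a constant times the sum of the errors $\mathbb E_t[\hat\rho_t]$ left in the moment equations.

### 3.2 Inference

**Assumption 3.4 (Inference).** For each fold:

- **a. Consistency.** The norms $\|\hat\pi-\pi\|$, $\|\hat h-h\|$, $\|\bar e\|$ and $\|\hat\lambda_t-\mathbb E_t[\hat D_t]\|$ are $o_{\mathbb P}(1)$.
- **b. Rates.** $\kappa=o_{\mathbb P}(n^{-1/2})$.

**Theorem 3.5 (Asymptotic normality and efficiency).** *Under Assumptions 2.12 and 3.4,*

$$\sqrt n(\hat\theta-\overline\theta)=\frac1{\sqrt n}\sum_{i=1}^n\varphi(\mathcal D_i)+o_{\mathbb P}(1)\rightsquigarrow\mathcal N\big(0,\mathbb E[\varphi^2(\mathcal D)]\big).$$

If the conditions hold at both endpoints, with positive variances, two one-sided Wald limits at level $\alpha/2$ cover all of $[\underline\theta,\overline\theta]$ with asymptotic probability at least $1-\alpha$.

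## 4 Numerical illustration

The calculations in this section are at the population level. Take $T=1$ with no covariates, and let $R$ be a fair coin independent of $(A,Y_1)$. In each arm, let $Y_1-\delta A$ equal $\pm1$ with equal probability, and let $Y_0=Y_1-\delta A$ on the complete cases. The data look missing completely at random. Complete-case DiD, $\theta_{\rm ind}$ and $\theta_{\rm dep}$ all equal $\delta$. Yet (2) gives $U_0=1/3$ and $\underline U_0=-1/3$, so the identified interval is $\delta\pm2/3$.

To see how this arises among controls, suppose that the missing units with $Y_1=-1$ were lost at time 0, and those with $Y_1=1$ at time 1. Two thirds of the records that survive time 0 then have $Y_0=1$. The early loss is ignorable, so the same is true of all controls, and their mean baseline is $1/3$.

Table 1 evaluates (4). With high response probabilities, ignorance of the loss time costs little in any panel. The relevant scale is the standard deviation of the imputed baseline, so the cost is greatest when outcomes are persistent.

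| $g$ | $T=1$ | $T=2$ | $T=5$ | $T\to\infty$ |
|---|---|---|---|---|
| 0.9 | 0.05 | 0.07 | 0.08 | 0.11 |
| 0.7 | 0.18 | 0.23 | 0.30 | 0.47 |
| 0.5 | 0.35 | 0.47 | 0.68 | $\infty$ |
| 0.3 | 0.64 | 0.93 | 1.66 | $\infty$ |

*Table 1: The constant $C_T$. It is the largest possible bias of the nested regression in one arm, in standard deviations of $\mu$.*

## 5 Conclusions

Losses that are each missing at random need not be missing at random when taken together. They still confine the ATT to a bounded interval, which can be computed exactly and estimated efficiently. The bounds on $\mathbb E_0[Y_0]$ use nothing about DiD, and apply to any partly missing variable with a growing observed history.

Some questions remain. Our inference results assume bounded outcomes, exclude ties in the index, and take the nuisance rates as given. Theorem 2.9 is shown to be sharp when the response probability is a nonincreasing function of the imputed baseline, and we do not know the limit for a general joint law of $(\mu,\gamma)$. It would also be useful to know how far the interval shrinks when an audit reveals the number of records lost in each period.

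## References

Aronow, P. M. and Lee, D. K. K. (2013). Interval estimation of population means under unknown but bounded probabilities of sample selection. *Biometrika* 100.

Bojarski, B., Sbordone, C. and Wik, I. (1992). The Muckenhoupt class $A_1(\mathbb R)$. *Studia Mathematica* 101.

Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21.

Gehring, F. W. (1973). The $L^p$-integrability of the partial derivatives of a quasiconformal mapping. *Acta Mathematica* 130.

Gittins, J. C. (1979). Bandit processes and dynamic allocation indices. *JRSS B* 41.

Harel, O. and Schafer, J. L. (2009). Partial and latent ignorability in missing-data problems. *Biometrika* 96.

Li, J. and Mu, D. (2026). Semiparametric difference-in-differences estimation with missing not at random data: a shadow variable approach. arXiv:2606.08474.

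Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Annals of Statistics* 44.

Manski, C. F. (1989). Anatomy of the selection problem. *Journal of Human Resources* 24.

Mathur, M. B., Zhang, W., Seaman, S., Bhattacharya, R. and Shpitser, I. (2026). A mechanistic characterization of missingness at random. arXiv:2611.22022.

Newey, W. K. and Powell, J. L. (1987). Asymmetric least squares estimation and testing. *Econometrica* 55.

Rathnayake, G. et al. (2024). Difference-in-differences with sample selection. arXiv:2411.09221.

Rey, G. (2014). On the embedding of $A_1$ into $A_\infty$. arXiv:1404.3795.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1995). Analysis of semiparametric regression models for repeated outcomes in the presence of missing data. *JASA* 90.

Rubinstein, M., Agniel, D., Han, L., Horvitz-Lennon, M. and Normand, S.-L. (2024). Bounding causal effects with an unknown mixture of informative and non-informative missingness. arXiv:2411.16902.

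Sant'Anna, P. H. C. and Zhao, J. (2020). Doubly robust difference-in-differences estimators. *Journal of Econometrics* 219.

Shin, S. (2024). Difference-in-differences design with outcomes missing not at random. arXiv:2411.18772.

Testa, L., Kennedy, E. H. and Reimherr, M. (2025). Efficient difference-in-differences estimation when outcomes are missing at random. arXiv:2509.25009.

Thoemmes, F. and Rose, N. (2014). A cautious note on auxiliary variables that can increase bias in missing data problems. *Multivariate Behavioral Research* 49.

Wang, S. (1995). Insurance pricing and increased limits ratemaking by proportional hazards transforms. *Insurance: Mathematics and Economics* 17.

Yadlowsky, S., Namkoong, H., Basu, S., Duchi, J. and Tian, L. (2022). Bounds on the conditional and average treatment effect with unobserved confounding factors. *Annals of Statistics* 50.

## Appendix A. Proof of main statements

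### A.1 Preliminaries

For a compatible law, put $w_t=\mathbb P_t[L\ge t]$ and $v_t=\mathbb P_t[L>t]$. Then

$$g\le v_t\le w_t\le1,\qquad w_0=1,\qquad v_T=\gamma,\qquad v_t=\mathbb E_t[w_{t+1}]\quad(t<T).\tag{6}$$

Assumption 2.2a gives $\mathbb E_t[1\{L\ge t\}Y_0^2]=(w_t/v_t)\,\mathbb E_t[1\{L>t\}Y_0^2]$. Hence $\mathbb E[Y_0^2]\le g^{-T-1}\mathbb E[RY_0^2]<\infty$.

Let $m_t=\mathbb E[Y_0\mid\mathcal F_t,L>t]$. By Assumption 2.2a, this also equals $\mathbb E[Y_0\mid\mathcal F_t,L\ge t]$. Therefore

$$m_T=\mu,\qquad v_tm_t=\mathbb E_t[w_{t+1}m_{t+1}]\quad(t<T),\qquad m_0=\mathbb E_0[Y_0].\tag{7}$$

Define the nondecreasing adapted process $M_t=\prod_{s\le t}w_s/v_s$, with $M_{-1}=1$, and the weight

$$N=\gamma M_T=\prod_{t=1}^T\frac{w_t}{v_{t-1}}\le g^{-T}.$$

Iterating (6) and (7) gives

$$\mathbb E_t[N]=w_tM_{t-1},\qquad \mathbb E_0[N]=1,\qquad m_0=\mathbb E_0[N\mu].\tag{8}$$

**Lemma A.1.** *Assign loss times in $\{0,\dots,T\}$ to the units with $R=0$, by any possibly randomized rule based on $\mathcal F_T$. Some compatible law has these loss times.*

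*Proof.* The baseline is already defined on $\{L>T\}$. Proceed for $t=T,\dots,0$. Once $Y_0$ is defined on $\{L>t\}$, draw it on $\{L=t\}$ from its law given $\mathcal F_t$ and $L>t$, using fresh randomness. That law exists because $v_t\ge g$. Assumption 2.2a then holds, and the observed law is unchanged.

Set $Y_T^{(1)}=Y_T$, and set $Y_T^{(0)}=Y_T$ on $\{A=0\}$. On $\{A=1\}$, let $Y_T^{(0)}$ be $Y_0$ plus a fresh draw from the law of $Y_T-Y_0$ given $X$ and $A=0$. Assumption 2.1 holds. ∎

For a stopping time $\sigma$ with values in $\{t+1,\dots,T,\infty\}$, define

$$\rho(\sigma,c)=1\{\sigma\le T\}(U_\sigma-c)+1\{\sigma=\infty\}R(Y_0-c).$$

**Lemma A.2.** *For every integrable $\mathcal F_t$-measurable $c$,*

$$0\le K_t(c)-\mathbb E_t[\rho(\sigma,c)]\le\sum_{s=t+1}^T\mathbb E_t\Big[|U_s-c|\big(1\{\sigma=s,\,U_s\le c\}+1\{\sigma>s,\,U_s>c\}\big)\Big].$$

*In particular, $\mathbb E_t[\rho(\tau_t,U_t)]=0$ for $\tau_t=\min\{s>t:U_s>U_t\}$. The same holds with $B$ in place of $Y_0$.*

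*Proof.* By the slope bounds, $K_s(c)$ lies between $0$ and $U_s-c$. So $H_s(c)$ equals $U_s-c$ if $U_s>c$, and equals $K_s(c)$ otherwise. The two candidates differ by at most $|U_s-c|$.

Let $Q_s=1\{\sigma\le s\}(U_\sigma-c)+1\{\sigma>s\}K_s(c)$. Then $Q_t=K_t(c)$ and $Q_T=\mathbb E_T[\rho(\sigma,c)]$. Also

$$Q_{s-1}-\mathbb E_{s-1}[Q_s]=\mathbb E_{s-1}\Big[1\{\sigma=s\}\{H_s(c)-(U_s-c)\}+1\{\sigma>s\}\{H_s(c)-K_s(c)\}\Big].$$

Apply $\mathbb E_t$ and sum over $s>t$. For $\sigma=\tau_t$ and $c=U_t$, every indicator in the stated bound vanishes, and $K_t(U_t)=0$. ∎

### A.2 Proof of Theorem 2.6

**Part a.** We show by backward induction that, for all $c$,

$$v_t(m_t-c)\le K_t(c).\tag{9}$$

At $t=T$ this is an equality. Suppose it holds at $t$. Taking $c=U_t$ gives $m_t\le U_t$. If $c\le m_t$, then $w_t(m_t-c)\le U_t-c$. If $c>m_t$, then $w_t(m_t-c)\le v_t(m_t-c)\le K_t(c)$. In both cases $w_t(m_t-c)\le H_t(c)$. Applying $\mathbb E_{t-1}$ and using (6) and (7) gives (9) at $t-1$.

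At $t=0$ we obtain $m_0\le U_0$. The lower bound is the same statement for $-Y_0$.

**Part b.** Apply Lemma A.1 to rule (1). Let $I_t$ and $\tau_t$ be as in Section 2.2, computed from the index of $Y_0$. On the $\mathcal F_t$-measurable event $\{I_t=1\}$, we have $L\ge t$, and so $m_t=\mathbb E_t[Y_0]$. On this event, $L>t$ holds exactly when $\tau_t\le T$ or $R=1$.

We claim that $\mathbb E_t[Y_0]=U_t$ on $\{I_t=1\}$. Assume this for all $s>t$, which is vacuous when $t=T$. If $I_t=1$ and $\tau_t=s$, then $I_s=1$. Hence, on $\{I_t=1\}$,

$$v_t(m_t-U_t)=\sum_{s>t}\mathbb E_t\big[1\{\tau_t=s\}(\mathbb E_s[Y_0]-U_t)\big]+\mathbb E_t\big[1\{\tau_t=\infty\}R(Y_0-U_t)\big]=\mathbb E_t[\rho(\tau_t,U_t)].$$

The right side is zero by Lemma A.2, which proves the claim. Since $I_0=1$, we get $m_0=U_0$.

**Part c.** The functional $\vartheta$ decreases in $m(\cdot,1)$ and increases in $m(\cdot,0)$. Part a thus gives $\underline\theta\le\theta^\star\le\overline\theta$. Both endpoints are finite, by positivity and integrability of the index.

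The argument in part b is conditional on $(X,A)$. We may therefore use rule (1) for $Y_0$ in one arm and for $-Y_0$ in the other. The two ways of doing so attain the two endpoints.

Now let each unit follow the first of these two rules with probability $\zeta$, and the second otherwise. Lemma A.1 supplies a compatible law. The variables $w_t$ and $v_t$ are affine in $\zeta$, so $N$ is continuous in $\zeta$ and bounded by $g^{-T}$. By (8) and dominated convergence, $\theta^\star$ is continuous in $\zeta$. It therefore takes every intermediate value. ∎

### A.3 Proof of Corollary 2.7

Here $U_1=\mu$ and $H_1(c)=(\mu-c)_+-\gamma(c-\mu)_+$, which gives (2). Moreover,

$$K_0(c)=\mathbb E_0[\mu-c]+\mathbb E_0[(1-\gamma)(c-\mu)_+]=\mathbb E_0[\gamma(\mu-c)]+\mathbb E_0[(1-\gamma)(\mu-c)_+].$$

A nondegenerate variable falls with positive probability on each side of any positively weighted mean. So wherever $\mu$ is conditionally nondegenerate, $K_0$ is positive at $\mathbb E_0[\mu]$ and at $\mathbb E_0[\gamma\mu]/\mathbb E_0[\gamma]$. Both values are then below $U_0$, and by symmetry above $\underline U_0$. Elsewhere all four values coincide. Integration and positivity give the strict inequalities. ∎

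### A.4 Proof of Theorem 2.9

Work conditionally on $(X,A)$, fix a compatible law, and write $M=M_T$.

**Step 1: a reverse weak-type inequality.** For $k\ge1$, let $\sigma$ be the first $t$ with $M_t>k$. On $\{\sigma=t\}$, (8) gives $\mathbb E_t[N]\le M_{t-1}\le k$. Summing over $t$ yields

$$\mathbb E_0\big[(k-N)1\{M>k\}\big]\ge0.\tag{10}$$

**Step 2: a tail bound.** Fix $y$ and let $q=1-F(y)$. We prove that

$$\mathbb E_0[N1\{\mu>y\}]\le\Lambda(q).\tag{11}$$

This is trivial for $q\in\{0,1\}$, so let $0<q<1$. The function

$$k(r)=\frac{\Lambda(r)}r=\exp\Big(\int_r^1\frac{1-\beta(u)}u\,du\Big)$$

is continuous and nonincreasing, with $k(1)=1$. Let $d\chi=\Lambda^{-2}d\Lambda$, so that $k\,d\chi=\beta(r)r^{-2}dr$. For $z\in[q,1]$, define

$$\Phi(z)=\int_z^1\frac{\beta(r)}{r^2}\,dr,\qquad \Xi(z)=\frac N{\Lambda(z)}-\Phi(z)=N-\int_z^1\{k(r)-N\}\,d\chi(r).$$

Let $Z=\inf\{r\in[q,1]:k(r)<M\}$, with $Z=1$ if the set is empty. Then $k(Z)\le M$. Integrating (10) at level $k(r)$ against $\chi$ over $[q,1]$ gives

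$$\mathbb E_0[\Xi(Z)]\le\mathbb E_0[N]=1.\tag{12}$$

For $q\le r<Z$ we have $k(r)\ge M\ge N$, so $\Xi(Z)\ge\Xi(q)$. Hence

$$\mathbb E_0[\Xi(Z)1\{\mu>y\}]\ge\frac{\mathbb E_0[N1\{\mu>y\}]}{\Lambda(q)}-q\Phi(q).\tag{13}$$

On $\{\mu\le y\}$, we use $N=\gamma M\ge G(\mu)k(Z)$, which gives $\Xi(Z)\ge G(\mu)/Z-\Phi(Z)$. Restricted to this event, the law of $G(\mu)$ is the image under $\beta$ of Lebesgue measure on $(q,1)$.

For $u\in(q,1)$, the function $z\mapsto\beta(u)/z-\Phi(z)$ has derivative $\{\beta(z)-\beta(u)\}/z^2$ almost everywhere. Since $\beta$ is nondecreasing, its minimum is at $z=u$. Therefore

$$\mathbb E_0[\Xi(Z)1\{\mu\le y\}]\ge\int_q^1\Big\{\frac{\beta(u)}u-\Phi(u)\Big\}du=q\Phi(q),\tag{14}$$

because the integrand is the derivative of $-u\Phi(u)$. Adding (13) and (14) and using (12) proves (11).

By (11), the law of $\mu$ weighted by $N$ is stochastically dominated by the law with survival function $\Lambda(1-F)$. Comparing means and using (8) bounds $m_0$ by the right side of (3). Theorem 2.6b then gives (3).

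**Step 3: sharpness.** Let $V$ be uniform on $(0,1)$, and let $Y_t=\min\{V,t/T\}$ for $t\ge1$. Given $V$, let $R$ be Bernoulli with mean $\beta(1-V)$, and put $Y_0=F^{-1}(V)$ on $\{R=1\}$. Then $\mu=F^{-1}(V)$ and $\gamma=G(\mu)$.

Give each missing unit the loss time $\lfloor TV\rfloor$, as Lemma A.1 permits. For $t>TV$, we have $w_t=v_t=\gamma$. For $t<TV$,

$$w_t=1,\qquad v_t=1-\frac1{1-t/T}\int_{t/T}^{(t+1)/T}\{1-\beta(1-u)\}\,du.$$

Taking logarithms shows that $M=\prod_{t<TV}v_t^{-1}\to k(1-V)$ as $T\to\infty$. Thus $N\to\beta(1-V)k(1-V)=\Lambda'(1-V)$ almost surely.

Since $v_t\ge1-1/(T-t)$, we have $N\le4$ on $\{V\le1/2\}$ once $T\ge4$. Apply dominated convergence to $N\{\mu-F^{-1}(1/2)\}$ on that event, and Fatou's lemma on its complement. It follows that $\liminf_T\mathbb E_0[N\mu]$ is at least the right side of (3). Since $U_0\ge\mathbb E_0[N\mu]$, the proof is complete. ∎

### A.5 Proof of Theorem 2.11

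**Step 1: the recursion.** For $a\ge1$, let

$$\ell_a(v)=\frac{(a-g^2)v-g(a-g)}{1-g}$$

be the affine function with $\ell_a(g)=g^2$ and $\ell_a(1)=a$. Put $f(a)=\max_{g\le v\le1}\ell_a(v)/v^2$. The function $f$ is nondecreasing, and $f(a)\ge a$.

As a function of $1/v$, the objective is a concave quadratic. Its unconstrained maximum is at

$$v(a)=\frac{2g(a-g)}{a-g^2}>g.$$

We have $v(a)\le1$ exactly when $(2g-1)a\le g^2$, and in that case $f(a)$ is given by the formula in (4).

For $g\le1/2$, the condition always holds. For $g>1/2$, it says that $a\le a_\infty:=g^2/(2g-1)$. Here $a_\infty>1$, and $f(a_\infty)=a_\infty$ because $v(a_\infty)=1$. By monotonicity, the iterates of $f$ started at 1 never exceed $a_\infty$. In all cases, $a_{j+1}=f(a_j)$ and $v(a_j)\in(g,1]$.

**Step 2: the bound.** For a compatible law, let $S_t=\mathbb E_t[N^2]/M_{t-1}^2$. Then

$$S_T=w_T^2,\qquad S_t=(w_t/v_t)^2\,\mathbb E_t[S_{t+1}].$$

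We claim that $S_t\le\ell_{a_{T-t}}(w_t)$. At $t=T$, this is convexity of $w^2$ on $[g,1]$. Suppose it holds at $t+1$, and let $a=a_{T-t-1}$. By (6),

$$S_t\le w_t^2\,\ell_a(v_t)/v_t^2.$$

Consider the convex function $w\mapsto w^2\ell_a(v_t)/v_t^2$. At $w=v_t$ it equals $\ell_a(v_t)\le\ell_{f(a)}(v_t)$. At $w=1$ it is at most $f(a)=\ell_{f(a)}(1)$. So it lies below $\ell_{f(a)}$ on $[v_t,1]$, which contains $w_t$. This proves the claim.

At $t=0$ we get $\mathbb E_0[N^2]\le a_T$. By (8) and the Cauchy–Schwarz inequality,

$$|m_0-\mathbb E_0[\mu]|=|\mathrm{Cov}(N,\mu\mid X,A)|\le C_T\,s(X,A).$$

Substitution in $\vartheta$ gives the stated bound.

**Step 3: equality.** Take no covariates, and let $A$, $R$ and $(Y_1,\dots,Y_T)$ be independent, with $\mathbb P[A=1]=1/2$ and $\mathbb P[R=1]=g$. Let $Y_1\ge\dots\ge Y_T$ be binary, with

$$\mathbb P[Y_{t+1}=1\mid Y_1=\dots=Y_t=1]=\frac{v(a_{T-t-1})-g}{1-g},\qquad 0\le t<T.$$

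Give each missing unit the loss time $Y_1+\dots+Y_T$. On a history of ones, $w_t=1$, and $v_t=v(a_{T-t-1})$ for $t<T$. On any other history, $w_t=v_t=g$. The induction in Step 2 therefore holds with equality, and $\mathbb V[N]=a_T-1>0$.

The weight $N$ does not involve the baseline, so we may set $Y_0=(1-2A)N$ on $\{R=1\}$ and complete the law by Lemma A.1. Then $s=C_T$ in both arms, and $\theta^\star-\theta_{\rm dep}=2C_T^2$. This is the required equality.

**Step 4: growth.** From (4), $a_1=(1+g)^2/(4g)$, which gives $C_1$. Also

$$a_{j+1}-a_j=\frac{\{(2g-1)a_j-g^2\}^2}{4g(1-g)(a_j-g)}.$$

If $g>1/2$, the sequence is nondecreasing and bounded, so its limit is $a_\infty$. Note that $a_\infty-1=(1-g)^2/(2g-1)$.

If $g=1/2$, then $b_j=a_j-1/2$ satisfies $b_{j+1}^2=b_j^2+1/8+1/(256b_j^2)$. Hence $b_T^2\sim T/8$.

If $g<1/2$, write (4) as

$$4g(1-g)\,a_{j+1}=a_j+g(1-2g)+\frac{g^2(1-g)^2}{a_j-g}.$$

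The last two terms are positive and bounded, and $4g(1-g)<1$. Hence $a_T\asymp\{4g(1-g)\}^{-T}$. ∎

### A.6 Proof of Propositions 3.1 and 3.3

From here on, $\rho(\sigma,c)$ is formed with $B$ and its true index.

**Remainder.** By definition,

$$\hat\rho_t=\rho(\hat\tau_t,U_t)+1\{\hat\tau_t\le T\}e_{\hat\tau_t}-\hat D_te_t.$$

If $t<s$ are consecutive times with $\hat I_t=\hat I_s=1$, then $\hat\tau_t=s$ and $\hat W_t=\hat\lambda_s\hat W_s$. Also $\hat\lambda_0\hat W_0=1$. Collecting the terms in each $e_t$ gives

$$\hat\Gamma-U_0=\sum_{t=0}^T\hat I_t\hat W_t\big\{\rho(\hat\tau_t,U_t)+e_t(\hat\lambda_t-\hat D_t)\big\}.\tag{15}$$

Apply Lemma A.2 with $\sigma=\hat\tau_t$ and $c=U_t$. An indicator in its bound can be nonzero only if exactly one of $U_s>U_t$ and $\hat U_s>\hat U_t$ holds. In that case $\Delta\le|U_s-U_t|\le2\bar e$. Thus

$$\big|\mathbb E_t[\rho(\hat\tau_t,U_t)]\big|\le2T\,\mathbb E_t\big[\bar e\,1\{\Delta\le2\bar e\}\big].$$

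The weight $\hat I_t\hat W_t$ is $\mathcal F_t$-measurable and at most $\epsilon^{-T-1}$. Let $b=\mathbb E_0[\hat\Gamma]-U_0$. Conditioning the $t$-th term of (15) on $\mathcal F_t$ and using Cauchy–Schwarz bounds $\mathbb E|b|$ by a constant times the last two terms of $\kappa$. Finally, conditioning on $(X,A)$ gives

$$\mathbb E[\hat\psi]-\mathbb E[\psi]=\mathbb E\Big[\Big\{A+\frac{(1-A)\hat\pi}{1-\hat\pi}\Big\}b\Big]+\mathbb E\Big[\frac{(\hat\pi-\pi)(\hat h-h)}{1-\hat\pi}\Big].$$

This proves Proposition 3.1.

**Stability.** We also have $\hat\rho_t=\rho(\hat\tau_t,\hat U_t)+1\{\hat\tau_t\le T\}e_{\hat\tau_t}$. Apply Lemma A.2 with $\sigma=\hat\tau_t$ and $c=\hat U_t$. An indicator can now be nonzero only if $c$ lies between $U_s$ and $\hat U_s$, so that $|U_s-c|\le|e_s|$. Hence

$$\big|K_t(\hat U_t)-\mathbb E_t[\hat\rho_t]\big|\le2\sum_{s>t}\mathbb E_t|e_s|.$$

The slope bound gives $|K_t(\hat U_t)|\ge g|e_t|$, which proves Proposition 3.3. ∎

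### A.7 Proof of Proposition 2.13 and Theorem 3.5

**Continuity of $\psi$.** If $|RB|\le c_0$, backward induction gives $K_t(c_0)\le0\le K_t(-c_0)$, so $|U_t|\le c_0$. Thus $\psi$ and $\hat\psi$ are uniformly bounded.

Off the event $\mathcal E=\{\Delta\le2\bar e\}$, the sequences $U$ and $\hat U$ have the same strict ordering. There $\hat I_t=I_t$, $\hat\tau_t=\tau_t$ and $\hat D_t=D_t$. In particular, $\|\mathbb E_t[\hat D_t]-\lambda_t\|\le\mathbb P[\mathcal E]^{1/2}$, and

$$\|\hat\psi-\psi\|\le C\Big(\mathbb P[\mathcal E]^{1/2}+\|\bar e\|+\|\hat\pi-\pi\|+\|\hat h-h\|+\sum_t\big\|\hat\lambda_t-\mathbb E_t[\hat D_t]\big\|\Big).\tag{16}$$

For every $u>0$, we have $\mathbb P[\mathcal E]\le\mathbb P[\Delta\le2u]+\|\bar e\|^2/u^2$. Since there are no ties, $\mathbb P[\mathcal E]\to0$ as $\|\bar e\|\to0$.

**Pathwise derivative.** Let $d\mathbb P_\delta=(1+\delta S)\,d\mathbb P$, where $S=S(\mathcal D)$ is bounded with mean zero. For small $\delta$, this law satisfies positivity and overlap with constants $\xi/2$ and $g/2$. By Lemma A.1, it belongs to the model.

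Take as fitted functions the true nuisance functions of $\mathbb P_\delta$. Conditional expectations of uniformly bounded variables under $\mathbb P_\delta$ and $\mathbb P$ differ uniformly by $O(|\delta|)$. Using (5) under $\mathbb P_\delta$, we see that

$$\mathbb E_t[\hat\rho_t],\qquad \hat\lambda_t-\mathbb E_t[\hat D_t],\qquad \hat\pi-\pi,\qquad \hat\nu-\nu$$

are all uniformly $O(|\delta|)$. By Proposition 3.3, so are $\bar e$ and $\hat h-h$. Hence $\kappa=O(\delta^2)+O(|\delta|)\,\mathbb P[\mathcal E]=o(|\delta|)$. Proposition 3.1 and (16) now give

$$\mathbb E_{\mathbb P_\delta}[A]\,\overline\theta(\mathbb P_\delta)=\mathbb E[\hat\psi]+\delta\,\mathbb E[S\hat\psi]=\mathbb E[A]\,\overline\theta+\delta\,\mathbb E[S\psi]+o(|\delta|).$$

Since $\mathbb E_{\mathbb P_\delta}[A]=\mathbb E[A]+\delta\,\mathbb E[SA]$, the derivative of $\overline\theta(\mathbb P_\delta)$ at zero is $\mathbb E[S\varphi]$. These scores are dense in the mean-zero subspace of $\mathbb L_2$, which contains $\varphi$. This proves Proposition 2.13.

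**Asymptotic linearity.** Fix a fold and condition on the others. The fold average of $\hat\psi-\psi$ has mean $O(\kappa)$ by Proposition 3.1, and variance at most $J\|\hat\psi-\psi\|^2/n$. By Assumption 3.4, (16) and Chebyshev's inequality, this average is $o_{\mathbb P}(n^{-1/2})$. Summing over the folds,

$$\hat\theta-\overline\theta=\frac{n^{-1}\sum_i\{\psi(\mathcal D_i)-A_i\overline\theta\}+o_{\mathbb P}(n^{-1/2})}{n^{-1}\sum_iA_i}.$$

The central limit theorem and Slutsky's lemma prove Theorem 3.5. ∎
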